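# Constant-factor topology design for RC interconnect with a minimum wire width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of choosing which wires to build among the nodes of a connected net, and how wide to make them, under bounds on area and on the dominant time constant. Resistance, capacitance and area are proportional to wire length, and each wire is either absent or has at least a minimum width. The net may have many drivers and arbitrary fixed coupling capacitors. Without the minimum width the problem is a semidefinite program. With it, the problem is NP-hard.

We give deterministic polynomial-time algorithms that meet both bounds within constant factors. The area can be kept within $1+\epsilon$ of its bound at the price of a factor $O(\epsilon^{-2})$ in the time constant. This result includes the capacitance of the wires, and excludes only wires that are too long to meet the delay bound on their own. When wire capacitance is negligible, the time constant can instead be kept within $1+\epsilon$ at the price of a factor $3+3/\sqrt\epsilon$ in area. Constant factors also hold against designs with arbitrary Steiner points in the plane, if widths have no upper bound and no pin-to-pin wire is too long.

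The results rest on a sharp inequality for resistor networks: in the effective resistance metric, the random spanning tree is on average at most twice as long as the minimum spanning tree.

## 1 Introduction

The designer of a bus or a clock net must decide both which connections to make and how wide they should be. Extra wires lower the resistance, but they take up area and add capacitance. McCoy and Robins [MR95] showed by experiment that wires which close loops can be worth their cost. Vandenberghe, Boyd and El Gamal [VBE96] then found a convex formulation. If delay is measured by the dominant time constant, the widths in any RC network can be optimized by semidefinite programming (SDP). They also observed that this designs the topology to some extent, because a wire whose optimal width is zero can be left out.

The extent is limited by the minimum wire width. If the SDP has a positive lower bound on the widths, every candidate wire is built. If it has none, the solution may depend on many wires that are too thin to manufacture. For example, join every pair of $n$ nodes by a wire of unit length and width $1/n$. All effective resistances are then $2$. Raising the widths to one multiplies the area by $n$, and deleting the thin wires leaves nothing. A minimum spanning tree may be a path, with resistance $n-1$.

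In this paper we show that the minimum width can be enforced at the cost of constant factors, which do not depend on the number of nodes, the wire lengths, the loads or the number of drivers. There are two steps. First, we round *any* set of widths, nearly preserving the whole conductance matrix from below, with an extra area that is controlled by the minimum spanning tree. Second, we choose the wires so that their capacitance lies where the circuit can drive it. A bound on total area is not enough for this, since a little extra wire behind a large resistance can dominate the delay.

Both steps use the inequality
$$\sum_e g_eR_e^2\le 2\min_J\sum_{\{i,j\}\in J}R_{ij}.\tag{1}$$
Here $g_e$ are the conductances of a connected network, $R$ is effective resistance, and $J$ ranges over all trees on its nodes. One consequence is of independent interest. Every connected graph with edge lengths has a subgraph, of total length within a constant of the minimum spanning tree, whose effective resistances are at most the original shortest-path distances. If the subgraph is measured by its own shortest paths, a logarithmic loss is unavoidable [ADD+93].

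Section 2 describes the model. In §3 we state the design results and compare them with earlier work. Inequality (1) is proved in §4. We treat conductance in §5, wire capacitance in §6, and Steiner points in §7. The examples of §8 show that several features of the results cannot be removed.

## 2 Circuit model

### 2.1 Wires

We are given a set $V$ of $n\ge2$ nodes and a connected multigraph of *candidate wires* on $V$. Wire $e=\{i,j\}$ has length $l_e>0$ and maximum width $W_e\in[1,\infty]$. At width $x_e$ it is a $\pi$ section with conductance $x_e/l_e$ and total capacitance $\beta x_el_e$, where $\beta\ge0$. With $\chi_i$ the $i$th unit vector and $b_e=\chi_i-\chi_j$, we put
$$L_e=\frac{b_eb_e^T}{l_e},\qquad M_e=\frac{l_e}2(\chi_i\chi_i^T+\chi_j\chi_j^T),$$
$$L(x)=\sum_ex_eL_e,\qquad M(x)=\sum_ex_eM_e,\qquad a(x)=\sum_ex_el_e .$$
The last quantity is the area.

A *sizing* is any vector with $0\le x_e\le W_e$. A *design* is a sizing whose nonzero widths are at least one and whose wires connect $V$. If all $W_e=1$, a design is a connected spanning subgraph.

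For a set $B$ of wires of unit width we write $L(B)$, $M(B)$ and $l(B)$ for the two matrices and the total length. The wires of $B$ with both ends in $S\subseteq V$ form the set $B[S]$. Throughout, $F$ is a minimum spanning tree and $\mu=l(F)$. Every design has area at least $\mu$.

### 2.2 Delay

The net operates in one or more *modes*. In mode $k$ the rest of the circuit contributes fixed conductance and capacitance matrices $G_k,C_k\succeq0$. Following [VBE96], we measure delay by
$$T^{\rm dom}(x)=\inf\{T>0\mid C_k+\beta M(x)\preceq T\,(G_k+L(x))\text{ for all }k\}.\tag{2}$$

Given a delay bound $T$, we call a wire *short* if $\beta l_e^2\le10T$. A physical wire has time constant $\beta l_e^2/\pi^2$ even when both of its ends are held at a fixed voltage. A wire that is not short therefore violates the bound by itself, although a single $\pi$ section may hide this.

### 2.3 Applications

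A tri-state bus has one mode for each driver. A clock mesh has one mode with several drivers. Loads and fixed coupling capacitors enter through $C_k$.

The case $\beta=0$, $G_k=0$ contains several standard network design problems. Taking $C_k$ proportional to $(\chi_i-\chi_j)(\chi_i-\chi_j)^T$ bounds the effective resistance between $i$ and $j$. Taking $C_k=I-\mathbf 1\mathbf 1^T/n$ bounds the algebraic connectivity from below.

## 3 Topology design

All data are rational, and "we can compute" means in deterministic polynomial time. The letter $K$ denotes an absolute constant that may change from line to line.

### 3.1 Rounding a sizing

**Theorem 1.** *Let $x$ be a sizing and let $\epsilon,\gamma>0$. We can compute a design $z$ with $(1+\epsilon)L(z)\succeq L(x)$ and*
$$a(z)\le\mu+(1+\gamma)\left(a(x)+\sqrt{\frac{2\mu\,a(x)}{\gamma\epsilon}}\right).\tag{3}$$
*It uses only wires of $F$ and wires with $x_e>0$, and each wire used has width $\max\{1,x_e\}$.*

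*If all $W_e=\infty$, we can also compute a design with $L(z)\succeq L(x)$ and $a(z)\le(\sqrt\mu+\sqrt{2a(x)})^2$.*

For fixed $\epsilon$ and a suitable $\gamma$, the bound (3) is $(1+o(1))a(x)$ as $a(x)/\mu\to\infty$.

**Corollary 2.** *Let $\beta=0$ and $0<\epsilon\le1$. Suppose we are given $A$ and $T$ such that some design has area at most $A$ and $T^{\rm dom}\le T$. We can compute a design with*
$$a(z)\le(3+3/\sqrt\epsilon)A,\qquad T^{\rm dom}(z)\le(1+\epsilon)T.$$
*If all $W_e=\infty$, we can compute one with $a(z)\le6A$ and $T^{\rm dom}(z)\le T$.*

### 3.2 Design with wire capacitance

**Theorem 3.** *Let $\beta\ge0$ and $0<\epsilon\le1$. Suppose we are given $A$ and $T$ such that some design $x^*$, using only short wires, has $a(x^*)\le A$ and $T^{\rm dom}(x^*)\le T$. We can compute a design, using only short wires, with*
$$a(z)\le\mu+\epsilon A\le(1+\epsilon)A,\qquad T^{\rm dom}(z)\le KT/\epsilon^2.$$
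*The same holds if $x^*$ is only a sizing whose wires of width at least one connect $V$.*

### 3.3 Design with Steiner points

Now let $V$ be a set of pins of diameter $\Delta$ in a metric space $X$. The candidates are all pairs of pins, with length equal to their distance and $W_e=\infty$. A *Steiner design* may also use finitely many other points of $X$ as nodes. The matrices $G_k$ and $C_k$ involve only the pins, and wires may cross without contact.

Let $\lambda\ge1$ be such that every 1-Lipschitz map from $V$ to a Euclidean space has a $\lambda$-Lipschitz extension to $X$. One can take $\lambda=1$ in Euclidean space [Kir34], and hence $\lambda=\sqrt2$ in the Manhattan plane. One can take $\lambda=O(1)$ in a planar routing graph [LN05], and $\lambda=O(\sqrt{\log n})$ in general [JL84].

**Theorem 4.** *Suppose we are given $A$ and $T$ such that some Steiner design has area at most $A$ and $T^{\rm dom}\le T$.*

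*(a) If $\beta=0$, we can compute a design on the pins with $a(z)\le2.1(1+\lambda)^2A$ and $T^{\rm dom}(z)\le T$.*

*(b) If $\beta\Delta^2\le10T$ and the Steiner design uses only short wires, we can compute a design on the pins with $a(z)\le K\lambda^2A$ and $T^{\rm dom}(z)\le K\lambda^2T$.*

Irrational distances can be rounded up with an arbitrarily small effect on the constants.

### 3.4 Comparison with earlier methods

The closest work is that of Lau and Zhou [LZ20], which builds on [BSS12, ALSW21]. For arbitrary costs $c_e$ they round $x\in[0,1]^m$ to a zero-one vector with $L(z)\succeq L(x)$, at cost $(1+O(\epsilon))c^Tx+O(nc_{\max}/\epsilon)$. They show that the additive term is tight in their generality. This gives a constant factor when the optimum is at least of order $nc_{\max}$. For wires, however, $nl_{\max}$ can exceed $\mu$ by a factor $n$, as it does for pins on a line. Theorem 1 removes the condition on the optimum by using the relation between cost and resistance. Its factor $1+\epsilon$ is necessary (§8.2).

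Lau and Zhou also give a two-sided rounding theorem, under the assumption that all edges have small effective resistance. In §6 we make no such assumption. We enforce it for the wires that need rounding, at a cost of $O(\mu)$ in area and a constant factor in delay. The local length bound used there is related to the constant-arboricity sparsifiers of [CCPP18], which control the number of edges.

Chan, Lau, Schild, Wong and Zhou [CLS+19] obtain a constant factor for the resistance between a single pair of nodes, with unit costs and resistances. Their networks need not span all nodes, so neither result contains the other. For trees with one source, constant-factor tradeoffs are known between length and distance [KRY95], and constant-factor approximations are known for the Elmore delay [Sch17]. We know of no earlier constant-factor result for (2) with unequal lengths, even when $\beta=0$.

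## 4 A relation between resistance and spanning trees

In this section we consider any connected resistor network, with conductances $g_e$ and effective resistances $R_{ij}$. For $e=\{i,j\}$ we write $R_e=R_{ij}$. We use four classical facts.

- $R$ is a metric.
- Shorting nodes or adding conductance does not increase $R$.
- $\sum_eg_eR_e$ equals the number of nodes minus one [Fos49].
- A node $v$ with total conductance $\sigma=\sum_jg_{vj}$ can be eliminated by adding conductance $g_{vi}g_{vj}/\sigma$ between each pair $i,j$ of its neighbors. The resistances between the remaining nodes do not change.

### 4.1 The basic inequality

**Theorem 5.** *Inequality (1) holds in every connected network. The tree $J$ need not consist of edges of the network.*

Choose a spanning tree at random, with probability proportional to the product of its conductances. It contains $e$ with probability $g_eR_e$, so the left side of (1) is its expected length in the metric $R$.

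*Proof.* Write $\Phi=\sum_eg_eR_e^2$. We show that eliminating a node $v$ lowers $\Phi$ by at most $2R_{vj}$, for every $j\ne v$. The theorem then follows by eliminating the leaves of $J$ one after another.

Let $L$ be the Laplacian and $p_i=(L^\dagger)^{1/2}\chi_i$, so that $R_{ij}=\|p_i-p_j\|^2$. Put $\pi_j=g_{vj}/\sigma$ and $\bar p=\sum_j\pi_jp_j$. Then $p_v-\bar p=(L^\dagger)^{1/2}L\chi_v/\sigma$. This vector has squared length $1/\sigma$, and it is orthogonal to $p_i-p_j$ for all $i,j\neq v$. With $y_j=p_j-\bar p$ we get
$$R_{vj}=1/\sigma+\|y_j\|^2\qquad(j\ne v).\tag{4}$$

Let $y$ and $y'$ be independent, each equal to $y_j$ with probability $\pi_j$. They have mean zero. Put $m_2=\mathbf E\|y\|^2$ and $m_4=\mathbf E\|y\|^4$. By (4), the resistors removed with $v$ contribute
$$1/\sigma+2m_2+\sigma m_4$$
to $\Phi$. The resistors that replace them contribute
$$\frac\sigma2\mathbf E\|y-y'\|^4=\sigma\left(m_4+m_2^2+2\,\mathbf E\langle y,y'\rangle^2\right)\ge\sigma(m_4+m_2^2).$$
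All other terms are unchanged. The decrease in $\Phi$ is therefore at most
$$\frac1\sigma+2m_2-\sigma m_2^2=\frac{2-(1-\sigma m_2)^2}{\sigma}\le\frac2\sigma\le2R_{vj}.\qquad\square$$

### 4.2 A local form

**Corollary 6.** *For every set $S$ of nodes, every tree $J$ on $S$ and every $D>0$,*
$$\sum_{e\subseteq S}g_eR_e\min\{R_e,D\}\le2\sum_{\{i,j\}\in J}\min\{R_{ij},D\}.$$

*Proof.* Eliminating the nodes outside $S$ can only increase the left side, so we may assume that $S$ contains all nodes. Delete from $J$ the links with $R_{ij}>D$, and let $k$ be the number of components of the remaining forest $J'$. Short together one node from each component, and let $R'\le R$ be the new resistances.

Now $J'$ is a spanning tree on the nodes of the shorted network, so Theorem 5 gives $\sum g_e(R'_e)^2\le2\sum_{J'}R_{ij}$. Foster's identity, applied to both networks, gives $\sum g_e(R_e-R'_e)=k-1$. The function $t\mapsto t\min\{t,D\}$ is $2D$-Lipschitz, so
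$$R_e\min\{R_e,D\}\le(R_e')^2+2D(R_e-R'_e).$$
Multiplying by $g_e$ and summing gives the bound $2\sum_{J'}R_{ij}+2D(k-1)$, as claimed. $\square$

## 5 Rounding the conductances

### 5.1 One pass with a barrier

The next lemma uses the lower barrier of [BSS12]. Treating the terms one at a time, while controlling the expected inverse of the barrier matrix, is an idea from the online sampling method of Cohen, Musco and Pachocki [CMP16]. The form we need has zero-one weights and charges each term its own cost.

**Lemma 7.** *Let $Z\succ0$, let $H_1,\dots,H_m\succeq0$ have rank one, and let $0<s_e<1$ and $c_e\ge0$. We can compute $z\in\{0,1\}^m$ with*
$$Z+\sum_e(z_e-s_e)H_e\succ0,\qquad\sum_ec_ez_e\le\sum_ec_es_e\left(1+\operatorname{tr}Z^{-1}H_e\right).$$

*Proof.* Let $\Psi(Z)$ be the last sum restricted to $e\ge2$. Drop the index of the first term, and put
$$\rho=\operatorname{tr}Z^{-1}H,\qquad Z_1=Z+(1-s)H,\qquad Z_0=Z-sH.$$
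By induction it is enough to find $z\in\{0,1\}$ with $Z_z\succ0$ and
$$cz+\Psi(Z_z)\le cs(1+\rho)+\Psi(Z).\tag{5}$$

If $s\rho\ge1$, take $z=1$. Then (5) holds because $Z_1\succeq Z$.

Otherwise both $Z_0$ and $Z_1$ are positive definite. Put $p=s(1+(1-s)\rho)$, so that $1-p=(1-s)(1-s\rho)>0$. The Sherman–Morrison formula gives
$$pZ_1^{-1}+(1-p)Z_0^{-1}=Z^{-1}.$$
The average of the left side of (5), with weights $p$ and $1-p$, is thus $cp+\Psi(Z)$. Since $p\le s(1+\rho)$, one of the two choices works. $\square$

### 5.2 Proofs of Theorem 1 and Corollary 2

Let $x'$ be the restriction of $x$ to the wires $e\notin F$ with $0<(1+\gamma)x_e<1$. Give width $\max\{1,x_e\}$ to every wire that is in $F$ or has $(1+\gamma)x_e\ge1$. These wires have area at most $\mu+(1+\gamma)(a(x)-a(x'))$.

To round $x'$, ground one node and apply Lemma 7 with
$$Z=\epsilon L(F)+\gamma L(x'),\qquad H_e=L_e,\qquad s_e=(1+\gamma)x'_e,\qquad c_e=l_e.$$
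We obtain a zero-one vector $z'$ with
$$L(z')+\epsilon L(F)\succeq L(x'),\qquad a(z')\le(1+\gamma)\Big(a(x')+\sum_ex'_eR_e\Big),\tag{6}$$
where $R$ is the resistance in the network $Z$. In that network $R_e\le l_e/\epsilon$ for $e\in F$. The Cauchy–Schwarz inequality and Theorem 5, with $J=F$, give
$$\Big(\sum_ex_e'R_e\Big)^2\le\frac{a(x')}\gamma\sum_e\frac{\gamma x'_e}{l_e}R_e^2\le\frac{a(x)}\gamma\cdot\frac{2\mu}\epsilon .$$
Combining the two groups of wires gives a design $z$ that satisfies (3), and
$$L(x)\preceq L(z)+\epsilon L(F)\preceq(1+\epsilon)L(z).$$

If widths are unbounded, take $\epsilon=\gamma=1$ and give the wires of $F$ width $1+x_e$. The area estimate is unchanged, and (6) now gives $L(z)\succeq L(x)$. This proves Theorem 1.

For Corollary 2, find a sizing with $a(x)\le A$ and $T^{\rm dom}(x)\le T$. This is a feasible SDP. Round it with $\gamma=1$ and use $\mu\le A$. The area factors are $3+\sqrt{8/\epsilon}$ and $(1+\sqrt2)^2$. Both are smaller than stated, which leaves room for the numerical tolerance discussed in §9. $\square$

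## 6 Wire capacitance

In this section $D$ is an upper bound on the lengths of all candidates, and $d$ is their shortest-path metric. For $S\subseteq V$, let $\mu_D(S)$ be the length of a minimum spanning tree of $S$ in the metric $\min\{d,D\}$. We call a set $B$ of wires *$\kappa$-light* if
$$l(B[S])\le\kappa\,\mu_D(S)\quad\text{for all }S\subseteq V.$$
In particular such a set has $l(B)\le\kappa\mu$.

The tree $F$ is 1-light. To see this, fix $t<D$ and consider the components formed by the candidates of length at most $t$. Suppose $c$ of them meet $S$. The wires of $F$ longer than $t$ form a tree on the components, so $F[S]$ contains at most $c-1$ of them. Every tree on $S$ has at least $c-1$ links with $d>t$. Integrating over $t$ proves the claim.

### 6.1 The backbone

**Lemma 8.** *Fix $0<\delta\le1/2$. We can compute a $(9/\delta^2)$-light set $B\supseteq F$ such that, in the network $L(B)$,*
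$$R_e\le\delta l_e\quad(e\notin B),\qquad R_{ij}\le d(i,j)\quad(i,j\in V).$$

*Proof.* We use a determinant local search, as in optimal experiment design [Fed72]. Start with $B_0=F$, and measure resistance in $L(B_0)$. As long as possible, insert a wire with $R_e>\delta l_e$ or delete a wire with $R_e<\delta l_e/2$.

An insertion multiplies the determinant of the grounded Laplacian by $1+R_e/l_e$. A deletion multiplies it by $1-R_e/l_e>0$, so the network stays connected. Each step increases
$$\det\cdot\,(1+3\delta/4)^{-|B_0|}$$
by a factor of at least $1+\delta/16$. By the matrix-tree theorem the logarithm of this quantity has polynomial range. The search therefore stops after polynomially many steps.

At the end $R_e\le l_e$ for every candidate, so $R\le d$ by the triangle inequality. Each $e\in B_0$ has $R_e\ge\delta l_e/2$ and $l_e\le D$, and hence $g_eR_e\min\{R_e,D\}\ge\delta^2l_e/4$. By Corollary 6, $B_0$ is $(8/\delta^2)$-light. Take $B=B_0\cup F$. $\square$

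We call $B$ the *backbone*. It depends only on the lengths. It is also the subgraph with small resistances announced in §1.

### 6.2 Driving a light set of wires

We need two elementary estimates. If $i$ is either end of a wire $e$, then for every vector $u$,
$$u^TM_eu\le\tfrac32l_eu_i^2+D^2u^TL_eu.\tag{7}$$
If $P$ is a connected set of wires and $i$ is one of its nodes, then
$$l(P)\,u_i^2\le2u^TM(P)u+2\,l(P)^2\,u^TL(P)u.\tag{8}$$
Both follow from $s^2\le2t^2+2(s-t)^2$. For (8), note that $(u_i-u_j)^2\le l(P)\,u^TL(P)u$ for every node $j$ of $P$, and sum over $j$ with the weights $M(P)_{jj}$, whose total is $l(P)$.

The next lemma shows that a circuit which can drive *some* spanning tree can also drive a light set, once that set is added to it.

**Lemma 9.** *Let $B$ be $\kappa$-light. Let $J$ be a tree on a node set $U\supseteq V$, with wires of length at most $D$, in which the distance between any $i,j\in V$ is at least $d(i,j)$. Then, as matrices indexed by $U$,*
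$$M(B)\preceq9\kappa M(J)+81\kappa D^2L(J)+D^2L(B).$$

*Proof.* We first divide $J$ into edge-disjoint subtrees, called pieces. If $l(J)<D$ there is one piece. Otherwise all pieces can be given lengths in $[D,3D]$, as follows. Root the tree and take a deepest node below which there is length at least $D$. Each branch at this node is shorter than $2D$, so some group of branches has length in $[D,2D)$. Remove this group and repeat. Add the final remainder, which is shorter than $D$, to the last piece.

Suppose that $k$ pieces meet a nonempty set $S\subseteq V$. A tour of a piece $P$ connects its nodes in $S$ at cost at most $2l(P)$. Connecting the $k$ groups costs at most $(k-1)D$ in the truncated metric, and this is at most the total length of the $k$ pieces. Therefore
$$l(B[S])\le\kappa\mu_D(S)\le3\kappa\sum_{P\text{ meets }S}l(P).$$
Apply this to $S=\{i\in V\mid u_i^2>t\}$ and integrate over $t>0$. With (8) we obtain
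$$\sum_{e=\{i,j\}\in B}l_e\min\{u_i^2,u_j^2\}\le3\kappa\sum_Pl(P)\max_{i\in P}u_i^2\le3\kappa\,u^T\big(2M(J)+18D^2L(J)\big)u.$$
Now use (7) at the end of each wire where $u^2$ is smaller. $\square$

### 6.3 Rounding conductance and capacitance together

We use the algorithmic form, due to Ezeunala and Jiang, of the Kadison–Singer theorem of Marcus, Spielman and Srivastava [MSS15].

**Signing theorem** [EJ26]. *Given rational Hermitian matrices $H_e$ of rank at most one, one can find in deterministic polynomial time signs $s_e=\pm1$ with $\|\sum s_eH_e\|\le13\|\sum H_e^2\|^{1/2}$.*

From now on $\delta=1080^{-2}$, $B$ is the corresponding backbone, and $\kappa=9/\delta^2$.

**Lemma 10.** *Given a sizing $x$ with $x_e\ge1$ on $B$, we can compute a design $z$ that contains $B$ and satisfies*
$$L(z)\succeq\tfrac13L(x),\qquad M(z)\preceq K\big(M(x)+D^2L(z)\big),\qquad a(z)\le Ka(x).$$

*Proof.* We may assume that all widths in $(0,1)$ are powers of two, since rounding them up at most doubles $M(x)$ and $a(x)$. Widths outside $(0,1)$ are kept. The other wires lie outside $B$, so each has $L_e\preceq\delta L(B)\preceq\delta L(x)$.

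The wires longer than $a(x)$ have total width less than one. We delete them and lose at most $\delta L(x)$. Let $E'$ be the set of remaining wires with $0<x_e<1$. Below, $L(x)$, $M(x)$ and $a(x)$ refer to the widths before this deletion.

*Each wire is a small load.* For $e\in E'$ and any node $i$,
$$l_eu_i^2\le8\,u^T\big(M(x)+D^2L(x)\big)u.\tag{9}$$
If $l(B)\ge D$, grow a connected set $P\subseteq B$ from $i$ until $D\le l(P)<2D$, and use (8). If $l(B)<D$, then $(u_i-u_j)^2\le D\,u^TL(x)u$ for all $j$. Averaging over $j$ with weights $M(x)_{jj}$ gives
$$u_i^2\le2u^TM(x)u/a(x)+2D\,u^TL(x)u,$$
and (9) follows from $l_e\le\min\{a(x),D\}$.

*One vector for each wire.* Choose an end $i(e)$ of each $e\in E'$. Define the stacked vectors $w_e=l_e^{-1/2}(b_e,\ l_e\chi_{i(e)},\ l_e)$ and the matrix $N=3\operatorname{diag}(N_1,N_2,N_3)$, where
$$N_1=L(x)+\mathbf 1\mathbf 1^T,\qquad N_2=\frac8\delta\big(M(x)+D^2L(x)\big),\qquad N_3=\frac{a(x)}\delta .$$
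The matrices $w_ew_e^T$ are rational. A positive semidefinite matrix with three diagonal blocks is at most three times its block diagonal part, so $\sum_{E'}x_ew_ew_e^T\preceq N$. Each block contributes at most $\delta/3$ to $w_e^TN^{-1}w_e$, by Lemma 8, by (9), and by $l_e\le a(x)$, respectively.

Symmetric Gaussian elimination, followed by scaling with powers of two, gives a rational matrix $Q$ with $\frac14I\preceq QNQ^T\preceq I$. Put $H_e=Qw_ew_e^TQ^T$. Then $\|H_e\|\le\delta$ and $\sum_{E'}x_eH_e\preceq I$.

*Rounding.* We remove one binary digit at a time, as in [LSV86]. Suppose the current widths $t_e\in[0,1]$ are multiples of $2^{-k}$, with $k\ge1$, and that $\sum t_eH_e\preceq2I$. The wires whose widths are odd multiples satisfy $\|\sum H_e^2\|\le2^{k+1}\delta$. Change their widths by $\pm2^{-k}$, with signs from the signing theorem. All widths become multiples of $2^{-k+1}$ in $[0,1]$, and $\sum t_eH_e$ changes by at most $13\sqrt{2\delta}\,2^{-k/2}$ in norm.

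These changes total less than $45\sqrt\delta=1/24$, so the assumption $\sum t_eH_e\preceq2I$ persists. We end with zero-one widths $z_e$ such that
$$-\tfrac16N\preceq\sum_{E'}(z_e-x_e)w_ew_e^T\preceq\tfrac16N.$$

The first diagonal block, restricted to $\mathbf 1^\perp$, gives $L(z)\succeq(\frac12-\delta)L(x)$. The third gives the area bound. The second gives $\sum_{E'}z_el_e\chi_{i(e)}\chi_{i(e)}^T\preceq\frac32N_2$. By (7),
$$M(z)\preceq M(x)+\tfrac94N_2+D^2L(z),$$
and $L(x)\preceq3L(z)$ completes the proof. $\square$

### 6.4 Proof of Theorem 3

Discard the candidates that are not short. The rest still connect $V$, so $\mu$ is unchanged. Let $D$ be the largest remaining length, so that $\beta D^2\le10T$. Compute the backbone, and find a sizing $x$ with
$$x_e\ge1\ \ (e\in B),\qquad a(x)\le(1+\kappa)A,\qquad T^{\rm dom}(x)\le830\kappa T.\tag{10}$$

This SDP is feasible. Let $\hat x$ be obtained from $x^*$ by raising the widths on $B$ to at least one. Let $J$ be a spanning tree on which $x^*\ge1$. Since $\mu\le l(J)\le A$, we have $a(\hat x)\le(1+\kappa)A$. Lemma 9 gives
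$$C_k+\beta M(\hat x)\preceq(1+9\kappa)\big(C_k+\beta M(x^*)\big)+10(81\kappa+1)\,T\,L(\hat x)\preceq830\kappa T\,\big(G_k+L(\hat x)\big).$$

Round $x$ by Lemma 10. The design $z$ has $a(z)\le K_0A$ for an absolute constant $K_0\ge1$, and
$$C_k+\beta M(z)\preceq K\big(C_k+\beta M(x)\big)+KT\,L(z)\preceq KT\,\big(G_k+L(z)\big).$$

It remains to reduce the area. Put $\eta=\epsilon^2/(32K_0)$, and apply Theorem 1 to the sizing $\eta z$ with both parameters equal to one. The resulting design $z'$ has
$$a(z')\le\mu+2\eta K_0A+2\sqrt{2\eta K_0}\,A\le\mu+\epsilon A.$$
Since $z$ contains $F$, we have $z'\le z$ and so $M(z')\preceq M(z)$. Also $L(z')\succeq(\eta/2)L(z)$. Hence $T^{\rm dom}(z')\le(2/\eta)T^{\rm dom}(z)\le KT/\epsilon^2$. $\square$

## 7 Steiner points

We now prove Theorem 4. The interpretation of the dual variables as a Lipschitz embedding is as in [SBXD06]. For cuts and flows, a similar link between node elimination and Lipschitz extension appears in [MM10].

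### 7.1 Area

Let $y$ be the Steiner design, with node set $U$. Let $\hat L$ be the Laplacian obtained from it by eliminating $U\setminus V$. Then $u^T\hat Lu$ is the least energy in $y$ of an extension of $u$ to $U$, and the harmonic extension attains it.

Let $x\ge0$ minimize $a(x)$ subject to $L(x)\succeq\hat L$. On $\mathbf 1^\perp$ this SDP and its dual are both strictly feasible. The optimal dual matrix is the Gram matrix of vectors $\phi_i$, $i\in V$, with sum zero and $\|\phi_i-\phi_j\|\le l_e$ for every candidate $e=\{i,j\}$. Write $\phi$ for the matrix with these rows. Strong duality and complementary slackness give
$$a(x)=\operatorname{tr}\phi^T\hat L\phi,\qquad L(x)\phi=\hat L\phi,\qquad\|\phi_i-\phi_j\|=l_e\ \text{ if }x_e>0.\tag{11}$$

A $\lambda$-Lipschitz extension $f$ of $\phi$ has energy at most $\lambda^2a(y)$ in $y$. Hence $a(x)\le\lambda^2A$. A tour of a spanning tree of $y$ shows that $\mu\le2A$.

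Extend $u\in\mathbf R^V$ harmonically to $U$. The delay bound for $y$ gives
$$u^TC_ku+\beta\,u^TM(y)u\le T\,u^T(G_k+\hat L)u\le T\,u^T(G_k+L(x))u.\tag{12}$$
If $\beta=0$, there is thus a sizing on the pins with delay at most $T$ and area at most $\lambda^2A$. We find one by SDP and apply the last part of Theorem 1. The area is at most $2(1+\lambda)^2A$, up to numerical tolerance. This proves (a).

### 7.2 Capacitance

Let $\beta>0$. We show that the same $x$ puts its capacitance where $y$ could drive it. For every harmonically extended $u$,
$$u^TM(x)u\le2\lambda^2\,u^TM(y)u+72\Delta^2\,u^TL(x)u.\tag{13}$$
The argument is a discrete form of Caccioppoli's inequality.

We have $\|\phi_i\|\le\Delta$. The harmonic extension $h$ of $\phi$ obeys the same bound. So does $f$, after projection onto the ball of radius $\Delta$. On a wire $\{i,j\}$ write $\nabla v=v_i-v_j$ and $w=(u_i^2+u_j^2)/2$. If $\|v_i\|,\|v_j\|\le\Delta$, then
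$$\|\nabla(u^2v)-w\nabla v\|=\left\|\tfrac12(v_i+v_j)\right\|\,|u_i^2-u_j^2|\le2\Delta\sqrt w\,|\nabla u|.\tag{14}$$

Let $\sum_x$ and $\sum_y$ denote sums over the wires of the two networks, weighted by conductance. The matrix $L(y)h$ vanishes off $V$, and by (11) it equals $L(x)\phi$ on $V$. The following three sums therefore have a common value:
$$I=\sum\nolimits_x\langle\nabla\phi,\nabla(u^2\phi)\rangle=\sum\nolimits_y\langle\nabla h,\nabla(u^2h)\rangle=\sum\nolimits_y\langle\nabla h,\nabla(u^2f)\rangle .$$
Define $p,q,r,s\ge0$ by
$$p^2=\sum\nolimits_xw\|\nabla\phi\|^2,\quad q^2=\sum\nolimits_yw\|\nabla h\|^2,\quad r^2=\sum\nolimits_yw\|\nabla f\|^2,\quad s^2=4\Delta^2u^TL(x)u.$$
Note that $\sum_y(\nabla u)^2=u^T\hat Lu\le u^TL(x)u$. Applying (14) and the Cauchy–Schwarz inequality to the three expressions for $I$ gives
$$I\ge p^2-ps,\qquad I\ge q^2-qs,\qquad I\le q(r+s).$$
Hence $q\le r+2s$, then $I\le(r+2s)^2$, and then $p\le r+3s$. By (11), $p^2=u^TM(x)u$. The Lipschitz bound gives $r^2\le\lambda^2u^TM(y)u$. This proves (13).

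Next apply Lemma 9 to the 1-light set $F$, with $J$ a spanning tree of $y$ and $D=\sqrt{10T/\beta}\ge\Delta$. We get
$$u^TM(F)u\le9\,u^TM(y)u+81D^2u^TL(x)u+D^2u^TL(F)u.$$
Let $x^*$ be obtained from $x$ by raising the widths on $F$ to at least one. Its area is at most $(\lambda^2+2)A$. The last inequality, together with (12) and (13), gives $T^{\rm dom}(x^*)\le K\lambda^2T$. All candidates are short, so Theorem 3 with $\epsilon=1$ proves (b). $\square$

## 8 Examples

In §8.1 and §8.2 we take $\beta=0$ and $W_e=1$.

### 8.1 Area and delay cannot both be nearly optimal

Take a cubic graph with $N$ vertices. Form a star with a unit driver at its center and one leaf for each vertex. Join each leaf to the center by two candidates of length one. For each edge of the graph, introduce a mode with a unit capacitor between the corresponding leaves.

The delay in that mode is the resistance between the two leaves. It is $2$ if both have a single wire, and at most $3/2$ otherwise. So $T^{\rm dom}<2$ exactly when the leaves with two wires form a vertex cover, and the area is $N$ plus their number.

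Every cover has at least $N/2$ vertices, and vertex cover is APX-hard in cubic graphs [AK00]. For some $\epsilon_0>0$ it is therefore NP-hard to meet both bounds within $1+\epsilon_0$.

### 8.2 With bounded widths, some loss in delay is necessary

Take a set cover instance with $N$ sets. Form a star with a unit driver at its center $0$ and one leaf $s$ for each set. Join each leaf to the center by candidates of lengths $1/N$ and $1$. For each element $k$ let $C_k=c_kv_kv_k^T$, where $v_k=\sum_{s\ni k}(\chi_s-\chi_0)$. The delay in mode $k$ is $c_k\sum_{s\ni k}R_{0s}$.

If $k$ lies in $n_k$ sets, choose $1/c_k=(n_k-1)/N+1/(N+1)$. A design with $T^{\rm dom}\le1$ must use both wires at a set of leaves that forms a cover. Conversely, a cover of size $c$ gives such a design with area $c+1$. By [DS14], meeting the delay bound exactly with any constant factor in area is NP-hard.

The dependence on $\epsilon$ in (3) is also of the right order. For $\epsilon\le1/4$, join two nodes by wires of lengths $1$ and $\epsilon^{-1/2}$, with widths $1$ and $2\sqrt\epsilon$. Then $\mu=1$, the area is $3$, and the conductance is $1+2\epsilon$. A design with $(1+\epsilon)L(z)\succeq L(x)$ must use the long wire, so its area is at least $\epsilon^{-1/2}$.

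### 8.3 The constant in (1) is sharp

Join $n$ nodes to a hub by conductances $\theta\in(0,1)$, and to each other by conductances $(1-\theta)/n$. The resistance between two of these nodes is $2$, and the resistance to the hub tends to $1$ as $n\to\infty$. The left side of (1) is $(2-\theta+o(1))n$, while the star has length $(1+o(1))n$ in the metric $R$. Letting $\theta\to0$ shows that the factor $2$ cannot be lowered.

## 9 Conclusions

### Computational complexity

Each design algorithm solves one SDP feasibility problem over a bounded set of widths. Exact solutions are not needed. We relax the area and delay bounds in the SDP by an arbitrarily small factor. When $\beta=0$ and widths are unbounded, we relax only the area bound. The feasible set then contains a box, in the variables that are not fixed, whose sides are at least inverse exponential in the input size. The ellipsoid method finds a rational feasible point in polynomial time [GLS88], and the stated constants absorb the relaxation.

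The rounding in Theorem 1 takes one rank-one update for each wire, and its constants are small. The constant in Theorem 3, as proved here, is far too large for practical use.

### General conclusions

For a connected net with short wires, semidefinite programming solves the topology design problem up to constant factors, even with a minimum width. The essential addition to the method of [VBE96] is a backbone that is computed from the lengths alone and fixed before the widths are optimized.

The guarantees concern the dominant time constant, not the threshold delay. They do not cover coupling capacitance that depends on the chosen layout, or Steiner points combined with upper bounds on the widths. We leave these cases open.
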